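# Nearly tight bounds on the Rayleigh–Ritz cost of Krylov-type algorithms for large-scale eigenvector computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative solver for $k$ eigenvectors of a symmetric matrix performs matrix-vector products and dense work. The latter consists of orthogonalizations and Rayleigh–Ritz projections, which involve about $k^2$ inner products and vector updates. Many algorithms try to exchange dense work for products. We determine, up to logarithmic factors, how far this exchange can go in the worst case when scalars have finite length.

We consider all algorithms that build vectors from products and linear combinations, without preconditioning. The matrix has norm at most one, its $k$ leading eigenvalues are at least $\gamma$ apart and well separated from the others, and the eigenvectors are required to accuracy $k^{-1/2}$. We prove that an algorithm with fewer than $c/\gamma$ products, for an absolute constant $c$, must read $\tilde\Omega(k^2)$ bits of inner products or other data. With any number of products but polynomial degree at most $D$, it must read $\tilde\Omega(k\min\{k,1/(\gamma D)\})-2k$ bits. A spectrum slicing algorithm attains both bounds. Consequently, with coefficients of logarithmic length, the optimal number of vector operations is $\tilde\Theta(\min\{k^2,1/\gamma\})$.

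## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. We write $A=Q\Lambda Q^T$. We are interested in computing $q_1,\dots,q_k$ when $k$ is large and products with $A$ are cheap. The products needed by a typical solver grow about linearly in $k$. In contrast, orthogonalizing $k$ vectors or performing one Rayleigh–Ritz (RR) projection takes about $k^2$ inner products and vector updates. This dense work limits scalability with respect to $k$.

Wen and Zhang [21] responded by moving as much of the computation as possible into block products with $A$. Their algorithm omits periodic orthogonalization, and it often finishes after one to three augmented RR projections. One projection still costs about $k^2$ vector operations. Their work therefore raises a basic question: can additional products remove this cost as well?

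Exact arithmetic suggests that they can, since the Lanczos recurrence needs only two inner products per step. In finite precision the Lanczos vectors lose orthogonality, and one must either reorthogonalize or accept a long delay. This behavior is well understood for the Lanczos method itself. It does not rule out a better recurrence, block size, filter or deflation rule.

The purpose of this paper is to rule out all such improvements, beyond logarithmic factors, in the worst case. We study *Krylov-type algorithms*, which form vectors by products with $A$ and by linear combinations. We count the number $M$ of products, the depth $D$ (the polynomial degree), and the number $B$ of bits read from inner products or any other source. The matrices satisfy $\|A\|\le1$, and their $k$ leading eigenvalues are at least $\gamma\le1/(20k)$ apart and at distance at least $1/2$ from the others. The required accuracy is $k^{-1/2}$. With $\Gamma=\ln(1/\gamma)$ and an absolute constant $c>0$, our contributions are the following.

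1. If $M\le c/\gamma$, then $B\ge ck^2/\Gamma^4-2k$ (Theorem 4.8). For example, when $\gamma=k^{-10}$ and $k$ is large, even $k^9$ products save only logarithmic factors over a full RR projection.

2. For any number of products, $B\ge ck\min\{k,1/(\gamma D)\}/\Gamma^4-2k$ (Theorem 4.8). Thus a small depth, which is the source of concurrency in block methods, must be paid for in dense work.

3. A spectrum slicing algorithm attains both bounds up to logarithmic factors (Theorem 6.1). With coefficients of logarithmic length, the optimal total number of vector operations is $\tilde\Theta(\min\{k^2,1/\gamma\})$.

4. If linear solves with $J$ distinct shifts are also allowed, and there are at most $c/(J\gamma)$ products and solves, then $B\ge ck^2/(J\Gamma^4)-2k$ (Theorem 4.10).

The proof associates a matrix polynomial with each run of an algorithm. Resolving many close eigenvalues forces a determinant of this polynomial to be large near them. Potential theory then forces it to be large at many other eigenvalues, unless these are known to very high precision. Either alternative costs many bits.

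Section 2 reviews related work, and Section 3 defines the algorithms and the problem. The lower bounds are proved in Section 4. Sections 5 and 6 give the filters and the matching algorithm, and Section 7 concludes.

## 2. Overview of Work on the Dense Cost of Eigensolvers

### 2.1. Lanczos Methods

For the matrices considered here, the classical bounds [17] show that the exact Lanczos method needs only $\tilde O(k)$ products and inner products. Paige [12] explained the loss of orthogonality in floating point. Selective and partial reorthogonalization [13, 20] reduce the cost of preventing it, while Cullum and Willoughby [7] omit reorthogonalization and take more steps.

Greenbaum [9] showed that the rounded recurrence behaves like an exact one for a matrix with eigenvalues in tiny intervals around the true ones. Musco, Musco and Sidford [11] constructed graded spectra for which polynomial approximation of $1/x$ on such intervals needs a degree polynomial in the condition number. Their result is the closest precursor of ours, and we take the idea of a graded spectrum from it. It concerns a single scalar polynomial, so it does not restrict algorithms that reorthogonalize or use blocks.

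### 2.2. Block Methods and Spectrum Slicing

Filtered block methods such as [21] reduce the number of projections. Spectrum slicing [18], filter diagonalization [22] and FEAST [15] can reduce their size by treating parts of the spectrum separately. Our upper bound is a version of these known methods, with an extraction step modeled on refined Ritz vectors [10]. We include it to show that the lower bounds are nearly tight.

### 2.3. Lower Bounds

Query lower bounds such as [4, 19] count products with $A$ and treat dense work as free. Communication lower bounds [1] mostly concern the data movement needed to execute a given set of arithmetic operations. We know of no earlier superlinear lower bound in $k$ on the inner products or vector updates of general Krylov-type eigensolvers.

## 3. Krylov-Type Algorithms and Our Problem Class

For $k\le n$ and $0<\gamma\le1/(20k)$, let $\mathcal A(n,k,\gamma)$ be the set of symmetric $n\times n$ matrices with

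$$
\lambda_1,\dots,\lambda_k\in[0,1],\qquad \lambda_i-\lambda_{i+1}\ge\gamma\ \ (i<k),\qquad \lambda_{k+1},\dots,\lambda_n\in[-1,-\tfrac12].
$$

A vector $y_i$ is *$\varepsilon$-accurate* if $\min_\pm\|y_i\pm q_i\|\le\varepsilon$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(n/(\gamma\varepsilon))$. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

A *Krylov-type algorithm* stores vectors in $\mathbb R^n$ and may perform four operations.

- **(O1)** Load a vector of its choice.
- **(O2)** Multiply a stored vector by $A$.
- **(O3)** Form $\alpha x+\beta y$ from stored vectors, with real coefficients of its choice.
- **(O4)** Read one bit, which may answer any yes-or-no question about $A$ and the stored vectors.

Its choices may depend in any measurable way on private randomness and on the bits read so far. The output $Y$ consists of stored vectors, and the column intended for $q_i$ is called $y_i$. Storage and scalar computation are free. A loaded vector has depth zero, (O2) increases depth by one, and (O3) takes the larger of the two depths. We write $M$, $D\ge1$ and $B$ for upper bounds on the number of products, the depth and the number of bits.

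The model includes unpreconditioned Lanczos methods with any block size, restarting and reorthogonalization rules. It also includes filtered subspace iteration and the algorithms of [21]. An inner product rounded to a $b$-bit word costs $b$ bits.

Our lower bounds allow (O1)–(O3) to be exact. They therefore apply to every such algorithm whose guarantee holds for all rounding errors permitted by the usual error model, because zero error in the vector operations is one permitted case.

A *program* is a fixed sequence of operations (O1)–(O3) with designated outputs. Once its private randomness is fixed, an algorithm executes one of at most $2^B$ programs. The *symbol* $P(z)$ of a program is its output when $A$ is replaced by $zI$.

**Lemma 3.1.** *The output of a program satisfies $q_i^TY=q_i^TP(\lambda_i)$ for every $i$. Every minor of $P$ of order $j$ is a polynomial of degree at most $\min\{M,jD\}$.*

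*Proof.* The identity holds for loaded vectors and is preserved by (O2) and (O3). The entries of $P$ have degree at most $D$, which gives the bound $jD$.

Let $X$ contain, in order, the vectors to which $A$ is applied. Then $X=C_0+AXU$ and $Y=C_1+AXH$ for constant matrices $C_0,C_1,H,U$, with $U$ strictly upper triangular. Hence $P(z)=C_1+zC_0(I-zU)^{-1}H$. Since $\det(I-zU)=1$, each minor of $P$ has the form

$$
\det\begin{bmatrix}I-zU&-zH'\\ C_0'&C_1'\end{bmatrix},\tag{3.1}
$$

where primes denote submatrices. At most $M$ rows depend on $z$, and each of them is affine in $z$. ∎

## 4. Analysis of Krylov-Type Algorithms

### 4.1. Notation

Fix real numbers $\mu_1,\dots,\mu_n$ and parameters

$$
\kappa\ge1,\qquad 0<\eta\le\sigma\le\frac1{8\kappa},\qquad \Gamma=\ln(1/\eta).\tag{4.1}
$$

Let $A=Q\Lambda Q^T$, where $Q$ is Haar distributed on $SO(n)$, each $\lambda_i$ is uniform on $[\mu_i-\eta,\mu_i+\eta]$, and all these variables are independent. The $\lambda_i$ need not be ordered here. Our only condition on the spectrum is the following.

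$$
\textbf{Density Assumption: }\text{every }x\in[-1,1]\text{ is within }\max\{\sigma,|x|/\kappa\}\text{ of some }\mu_i.\tag{4.2}
$$

For a positive integer $r$, put

$$
\delta=\frac1{3000\,\Gamma},\qquad L=\frac{\delta r}{54},\qquad N_0=\frac{\delta\kappa}{4608},\qquad h=8r\sigma .
$$

Until Section 4.3 we assume

$$
r\le\kappa/64,\qquad L\ge\Gamma+1.\tag{4.3}
$$

In particular $\kappa\ge64$, $L\ge3$ and $\eta\le h\le\kappa\sigma/8\le1/64$.

A *cell* is an interval $[8j\sigma,8(j+1)\sigma]\subset[0,\kappa\sigma/2]$ with integer $j$. For each cell, choose an index $i$ with $\mu_i$ within $\sigma$ of the midpoint. These indices form the set $T$ of *targets*. Each target eigenvalue lies in the interior of its cell, and $4r\le|T|\le\kappa/16$.

The remaining indices are still dense:

$$
\text{every }x\in[-1,1]\text{ is within }5\max\{\sigma,|x|/\kappa\}\text{ of some }\mu_i\text{ with }i\notin T.\tag{4.4}
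$$

Indeed, if $|x|\le3\kappa\sigma/4$, apply (4.2) at the multiple of $8\sigma$ nearest to $x$. The resulting index is not a target, since targets have $\mu_i$ at distance at least $3\sigma$ from $8\sigma\mathbb Z$. If $|x|>3\kappa\sigma/4$, then (4.2) at $x$ gives an index with $|\mu_i|>\kappa\sigma/2$.

Now fix a program with symbol $P$. For $S\subset T$, let $P_S$ consist of the columns labeled by $S$, and define

$$
u_S(z)=\tfrac12\ln\det\big(I+256\,P_S(z)^*P_S(z)\big).
$$

Eigenvalue interlacing gives $0\le u_S\le u_T$. By the Cauchy–Binet formula and Lemma 3.1,

$$
u_S=\ln\|F\|\quad\text{for a vector polynomial }F\text{ of degree at most }\min\{M,|S|D\}.\tag{4.5}
$$

The program *succeeds* on $(Q,\Lambda)$ if $y_i$ is $n^{-1/2}$-accurate for all $i\in T$. An index $i\notin T$ is *costly* if

$$
\Pr\{u_T(\lambda_i)\le L\}\le e^{-L}.
$$

Being costly is a property of the program, not of a particular realization of $A$.

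### 4.2. Technical Results

We first show that a program with many costly indices rarely succeeds. The dependence between the columns of $Q$ is handled by a known Brascamp–Lieb inequality [2]. We include its short heat-flow proof, whose method is due to Carlen, Lieb and Loss [5].

**Lemma 4.1.** *For smooth positive functions $g_1,\dots,g_n$ on the unit sphere,*

$$
\mathbb E\prod_i g_i(q_i)^{1/2}\le\prod_i\big(\mathbb E\,g_i(q_i)\big)^{1/2}.
$$

*Proof.* Let $\partial_{ab}$ differentiate along the rotation that mixes columns $a$ and $b$ of $Q$, and let $\Delta=\sum_{a<b}\partial_{ab}^2$. This Laplacian is bi-invariant, so $\psi_i=\ln e^{t\Delta}[g_i(q_i)]$ depends only on $q_i$. Thus $\partial_{ab}\psi_i=0$ unless $i\in\{a,b\}$. Put $\Psi=\frac12\sum_i\psi_i$. Using $\partial_t\psi_i=\Delta\psi_i+|\nabla\psi_i|^2$ and integrating by parts, we get

$$
\frac d{dt}\mathbb E\,e^\Psi=\mathbb E\,e^\Psi\Big(\tfrac12\sum_i|\nabla\psi_i|^2-|\nabla\Psi|^2\Big)=\tfrac14\,\mathbb E\,e^\Psi\sum_{a<b}(\partial_{ab}\psi_a-\partial_{ab}\psi_b)^2\ge0.
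$$

The two sides of the inequality are the values of $\mathbb E\,e^\Psi$ at $t=0$ and as $t\to\infty$. ∎

**Lemma 4.2.** *A program with $N$ costly indices succeeds with probability at most $\exp(128|T|-NL/4)$.*

*Proof.* For a standard Gaussian vector $\xi\in\mathbb R^n$ and real $\lambda$,

$$
\mathbb E\exp\big(-128\|P_T(\lambda)^T\xi\|^2\big)=e^{-u_T(\lambda)}.
$$

The direction of $\xi$ is uniform and independent of $\|\xi\|$, and $\Pr\{\|\xi\|^2\le2n\}\ge1/2$. Hence, for fixed $\Lambda$, the function $g_i(q)=\exp(-256n\|P_T(\lambda_i)^Tq\|^2)$ has mean at most $2e^{-u_T(\lambda_i)}$ on the sphere.

Let $S$ be the set of costly indices. Since $S\cap T=\emptyset$, success and Lemma 3.1 imply

$$
\sum_{i\in S}\|P_T(\lambda_i)^Tq_i\|^2=\sum_{j\in T}\sum_{i\in S}(q_i^Ty_j)^2\le\frac{|T|}n .
$$

That is, $\prod_{i\in S}g_i(q_i)^{1/2}\ge e^{-128|T|}$. Markov's inequality and Lemma 4.1 give

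$$
\Pr\{\text{success}\mid\Lambda\}\le e^{128|T|}\prod_{i\in S}\big(2e^{-u_T(\lambda_i)}\big)^{1/2}.
$$

For a costly index, $\mathbb E\,e^{-u_T(\lambda_i)}\le2e^{-L}$. By independence and the Cauchy–Schwarz inequality, the product has mean at most $(4e^{-L})^{N/2}$. This is at most $e^{-NL/4}$ because $L\ge3$. ∎

Next we show that resolving $r$ nearby eigenvalues forces the symbol to be large. The argument does not depend on whether the program resolves them by a high degree, a large block, or a mixture of the two.

**Lemma 4.3.** *Let $T_0$ consist of $r$ targets whose cells lie in $[x_0-h,x_0+h]$. If the program succeeds on at least one realization, then*

$$
\max_{|z-x_0|\le17h}u_{T_0}(z)\ge r.
$$

*Proof.* Fix such a realization, and let $V=Q_{T_0}^TY_{T_0}$. This matrix is within $\sqrt{r/n}\le1/2$ of a diagonal matrix of signs, so its singular values lie in $[1/2,3/2]$. Put $z_0=x_0+\mathrm ih$ and

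$$
\Phi(z)=\operatorname{diag}\Big(\frac{z-z_0}{\lambda_i-z_0}\Big)_{i\in T_0},\qquad f(z)=\det\big(V-\Phi(z)Q_{T_0}^TP_{T_0}(z)\big).
$$

Then $|f(z_0)|\ge2^{-r}$. By Lemma 3.1, row $i$ of the matrix defining $f$ vanishes at $z=\lambda_i$. So $f$ has $r$ distinct zeros within $\sqrt2h$ of $z_0$. Jensen's formula gives

$$
\max_{|z-z_0|=16h}|f(z)|\ge2^{-r}(16/\sqrt2)^r=(4\sqrt2)^r.
$$

On this circle $\|\Phi(z)\|\le16$. Write

$$
f(z)=\det\left(\begin{bmatrix}V&-\frac1{16}\Phi(z)Q_{T_0}^T\end{bmatrix}\begin{bmatrix}I\\16P_{T_0}(z)\end{bmatrix}\right).
$$

The first factor has norm at most $2$, so $|f(z)|\le2^r\exp u_{T_0}(z)$. The claim follows from $2\sqrt2>e$. ∎

We now bound the same quantity from above when there are few costly indices. Let

$$
E=\{t\in[-1,1]:u_T(t)\le L\}.
$$

This set may have exponentially small length. The next lemma shows that it is nevertheless large in the sense of logarithmic capacity.

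**Lemma 4.4.** *Suppose that fewer than $N_0$ costly indices have $|\mu_i|\le1$. Then some $x_0\in[\kappa\sigma/8,3\kappa\sigma/8]$ has the following property. Whenever*

$$
h\le\rho\le\tfrac13,\qquad x\in[x_0-\rho,x_0+\rho],\qquad\delta\rho\le\ell\le\rho,
$$

*there is a probability measure $\nu$ on $E\cap[x-\ell,x+\ell]$ such that*

$$
G(z):=5+\int\ln\frac{|z-t|}{\ell}\,d\nu(t)\ge0\qquad\text{for all }z\in\mathbb C.\tag{4.6}
$$

*Proof.* Put a unit mass at $\mu_i$ for each costly index with $|\mu_i|\le1$. Consider the points $x_0$ for which some interval $[x_0-t,x_0+t]$ has mass greater than $32N_0t/(\kappa\sigma)$. By the Hardy–Littlewood maximal inequality, they form a set of length at most $3\kappa\sigma/16$. Choose $x_0\in[\kappa\sigma/8,3\kappa\sigma/8]$ outside this set.

Let $I=[x-\ell,x+\ell]$, which lies in $[x_0-2\rho,x_0+2\rho]\subset[-1,1]$. Put

$$
s=\sigma+2\rho/\kappa,\qquad a=\min\{1,\rho/(\kappa\sigma)\}.
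$$

Then $\rho/s\ge\kappa a/3$ and $\kappa a\ge8r$. Cut $I$ into $N=\lfloor\ell/(6s)\rfloor$ equal pieces. Since $\ell/(6s)\ge\delta\kappa a/18\ge1$, we have

$$
N\ge\delta\kappa a/36\ge12L.
$$

Each piece has length at least $12s$. By (4.4), applied at its midpoint, it contains $[\mu_i-\eta,\mu_i+\eta]$ for some $i\notin T$. Different pieces give different indices. At most $64N_0a=\delta\kappa a/72\le N/2$ of these indices are costly. Hence at least $N/2$ pieces contain a compact subset of $E$ of length at least $2\eta e^{-L}$. Let $\nu$ be the average of the uniform probability measures on these subsets. Each has weight at most $2/N$.

Given $z$, let $x'$ be the nearest point of $I$. For $t\in I$,

$$
\ln\frac{\ell}{|z-t|}\le\ln\frac{2\ell}{|x'-t|},
$$

and the right side is nonnegative. Among sets of a given length, its average is largest on an interval centered at $x'$. Since $2\ell\le1$, its average on any one of our subsets is at most $1+\Gamma+L\le2L$. We use this bound for the piece containing $x'$ and its two neighbors. On each side, the subsequent pieces are at distances at least $2\ell j/N$, for $j=1,2,\dots$. Therefore

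$$
\int\ln\frac{\ell}{|z-t|}\,d\nu(t)\le\frac2N\Big(6L+2\sum_{j=1}^N\ln\frac Nj\Big)\le\frac{12L}N+4\le5.\qquad∎
$$

Conditions on capacity are a classical way to control Green's functions; see [6]. We need a quantitative form which says that, near $x_0$, the set $E$ restrains a polynomial almost as well as a whole interval. The proof uses only the maximum principle for subharmonic functions [16]. We allow a denominator for later use.

**Lemma 4.5.** *Let $x_0$ be as in Lemma 4.4. Let $u=\ln\|F\|-\ln|p|$, where $F$ is a vector polynomial, $p$ is a polynomial without zeros in $|z|<2$, and both have degree at most $d$. If $u\le L$ on $E$, then*

$$
u(z)\le L+13000\,dh\qquad\text{for }|z-x_0|\le17h.
$$

*Proof.* Let $v=\max\{u-L,0\}$ and $\mathbb D=\{|z-x_0|\le1/2\}$. The function $v$ is continuous and subharmonic in $|z|<2$, and it vanishes on $E$.

*Step 1: a crude bound.* Normalize $p(0)=1$, so that $\big|\ln|p|\big|\le d$ on the unit disk. Take $\nu$ and $G$ from (4.6) with $x=x_0$ and $\ell=\rho=1/4$. For $d'>d$, the function

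$$
\max\{\ln\|F\|-L-d,\,0\}-d'G
$$

is subharmonic outside $\operatorname{supp}\nu$. It has nonpositive upper limit on that set and tends to $-\infty$ at infinity. So it is nonpositive. Since $G\le5+\ln3<7$ on $\mathbb D$, letting $d'\to d$ gives

$$
v\le9d\quad\text{on }\mathbb D.\tag{4.7}
$$

*Step 2: contraction on the real axis.* Let $x$ be real with $|x-x_0|\le1/4$. Take $\nu$ and $G$ from (4.6) with $\rho=h+|x-x_0|$ and $\ell=\delta\rho$. The disk with center $x$ and radius $150\ell=\rho/(20\Gamma)$ lies in $\mathbb D$. Let $\bar v$ be the maximum of $v$ on it. On its boundary $G\ge5+\ln149>10$, while $G\ge0$ everywhere and $v=0$ on $\operatorname{supp}\nu$. The maximum principle gives $v\le\bar vG/10$ in the disk. Since $G(x)\le5$,

$$
v(x)\le\tfrac12\max_{|z-x|\le\rho/(20\Gamma)}v(z).\tag{4.8}
$$

*Step 3: a barrier.* For $z=x_0+s+\mathrm it\in\mathbb D$, put $\zeta=h+|t|+\mathrm is$ and

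$$
\beta(z)=\operatorname{Re}\zeta^{\,1-1/\Gamma}+s^2-t^2+|t|.
$$

This function is harmonic in the upper and lower open halves of $\mathbb D$. Since $\operatorname{Re}\zeta\ge h\ge\eta$, we have $|\zeta|^{-1/\Gamma}\le e$. Hence $\beta$ is $5$-Lipschitz and $\beta(x_0)\le3h$. Also $|\zeta|\le1$, $|\arg\zeta|<\pi/2$ and $|t|\ge2t^2$. Together with $\sin(\pi/(2\Gamma))\ge1/\Gamma$, these give

$$
\beta(z)\ge|\zeta|/\Gamma+|z-x_0|^2.\tag{4.9}
$$

Let $a=\max_{\mathbb D}v/\beta$, and suppose that $a>144d$. By (4.7) and (4.9), the nonpositive function $v-a\beta$ is strictly negative where $|z-x_0|\ge1/4$. By the strong maximum principle, it cannot vanish in either open half of $\mathbb D$. So it vanishes at a real point $x$ with $|x-x_0|<1/4$.

With $\rho=h+|x-x_0|$, (4.9) gives $\beta(x)\ge\rho/(2\Gamma)$. On the disk in (4.8), therefore, $\beta\le\beta(x)+\rho/(4\Gamma)\le\frac32\beta(x)$. Then (4.8) yields $v(x)\le\frac34a\beta(x)$, a contradiction.

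Thus $v\le144d\beta$ on $\mathbb D$. Finally, $\beta\le88h$ where $|z-x_0|\le17h$. ∎

**Proposition 4.6.** *Suppose that $\min\{M,rD\}\le10^{-6}/\sigma$. A program that succeeds on at least one realization has at least $N_0$ costly indices with $|\mu_i|\le1$.*

*Proof.* Otherwise, take $x_0$ from Lemma 4.4. The interval $[x_0-h,x_0+h]$ lies in $[0,\kappa\sigma/2]$ and contains at least $2r-1\ge r$ cells. Let $T_0$ be the targets of $r$ of them. By (4.5) and $u_{T_0}\le u_T$, Lemma 4.5 applies to $u_{T_0}$ with $p=1$ and $d=\min\{M,rD\}$. With Lemma 4.3, this gives

$$
r\le L+104000\,d\sigma r\le L+0.104\,r,
$$

which is impossible since $L<r/2$. ∎

### 4.3. Main Results

Our first result applies around every spectrum that satisfies the Density Assumption.

**Theorem 4.7.** *Let $A$ be the random matrix of Section 4.1, with (4.1) and (4.2). Let $0<r\le\kappa$ satisfy $\min\{M,rD\}\le10^{-6}/\sigma$. The probability that a Krylov-type algorithm returns $n^{-1/2}$-accurate vectors for all $i$ with $0\le\mu_i\le\kappa\sigma$ is at most*

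$$
2^B\exp\big(8\kappa-c\,\kappa r/\Gamma^2\big).
$$

*Proof.* The bound is trivial for $r\le8\Gamma^2/c$. Otherwise, if $c$ is small enough, replacing $r$ by $\lfloor r/64\rfloor$ ensures (4.3). Fix the private randomness of the algorithm. By Proposition 4.6 and Lemma 4.2, each of its at most $2^B$ programs succeeds with probability at most $\exp(8\kappa-N_0L/4)$. Since $N_0L$ is a constant multiple of $\kappa r/\Gamma^2$, a union bound completes the proof. ∎

For instance, suppose that every point of $[-1,1]$ is within $\sigma\le1/8$ of some $\mu_i$. Take $\kappa=1/(8\sigma)$ and $r=10^{-6}/(\sigma D)$. Success with probability $1/2$ then requires $B\ge c/(\sigma^2D\Gamma^2)-2/\sigma$. So depth and dense work compete even for evenly spread eigenvalues.

The Density Assumption can also be met with only $O(\kappa\Gamma)$ eigenvalues, however small $\sigma$ is. This gives our main theorem.

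**Theorem 4.8.** *Let $\Gamma=\ln(1/\gamma)$. Suppose that, for every $A\in\mathcal A(n,k,\gamma)$, a Krylov-type algorithm returns $k^{-1/2}$-accurate vectors $y_1,\dots,y_k$ with probability at least $1/2$. Then*

$$
B\ge\frac{ck}{\Gamma^4}\min\Big\{k,\frac1{\gamma D}\Big\}-2k.\tag{4.10}
$$

*Furthermore, if $M\le c/\gamma$, then, whatever the depth,*

$$
B\ge\frac{ck^2}{\Gamma^4}-2k.\tag{4.11}
$$

*Proof.* We may assume $k\ge8\Gamma$, since otherwise the bounds are trivial. Set

$$
\eta=\gamma,\qquad\sigma=8\gamma,\qquad\kappa=\lfloor k/(8\Gamma)\rfloor.
$$

These satisfy (4.1). Define $t_0=0$ and $t_{j+1}=t_j+\max\{\sigma,t_j/\kappa\}$. The points $\pm t_j$ in $[-1,1]$ satisfy (4.2), and their number is at most

$$
1+2\kappa+4\kappa\Gamma\le8\kappa\Gamma\le k.
$$

Add points $1+\sigma,1+2\sigma,\dots$ until there are $k$, and list all points in decreasing order as $\mu_1,\dots,\mu_k$. The resulting random $k\times k$ matrix $A'$ has eigenvalues in $[-2,2]$, with gaps at least $6\gamma$. Therefore

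$$
\tfrac14(A'+2I)\oplus(-I_{n-k})\in\mathcal A(n,k,\gamma).
$$

Run the algorithm on this matrix and keep the first $k$ coordinates of each vector. This gives a Krylov-type algorithm for $A'$ with the same $M$, $D$, $B$ and accuracy. Theorem 4.7, in dimension $k$, yields

$$
B\ge\frac{c\kappa r}{\Gamma^2}-\frac{8\kappa}{\ln2}-1\ge\frac{c\kappa r}{\Gamma^2}-2k.
$$

We have $\kappa\ge k/(16\Gamma)$. Choosing $r=\min\{\kappa,10^{-6}/(\sigma D)\}$ gives (4.10). If $M\le10^{-6}/\sigma$, choosing $r=\kappa$ gives (4.11). ∎

The theorem bounds the number of rounded inner products. It also bounds the number of vector updates, even when inner products are free.

**Corollary 4.9.** *Suppose that an algorithm meets the accuracy requirement of Theorem 4.8 and may read any number of bits. Suppose that it loads vectors in order from a sequence independent of $A$, and that its coefficients in (O3) are $b$-bit words. If it performs at most $W$ loads, products, combinations and outputs, then*

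$$
W\ge c\min\Big\{\frac1\gamma,\ \frac{k^2}{\Gamma^4(b+\Gamma)}\Big\}.
$$

*Proof.* For a fixed sequence of loaded vectors, there are at most $(5W^24^b)^W$ such programs. The algorithm can therefore be simulated by one that reads only the name of the program, which takes $O(W(b+\ln W))$ bits. If $W\le c/\gamma$, apply (4.11), using $M\le W$, $k\le W$ and $\ln W\le\Gamma$. ∎

Finally, we consider rational filters, as used in FEAST and shift-and-invert methods. A *solve* maps a stored vector $x$ to $\operatorname{Re}[\alpha(A-\zeta I)^{-1}x]$, where $\alpha$ and the shift $\zeta$ are complex.

**Theorem 4.10.** *Suppose that the algorithm of Theorem 4.8 may also perform solves, with at most $J\ge1$ distinct, adaptively chosen shifts. If the total number $M$ of products and solves is at most $c/(J\gamma)$, then*

$$
B\ge\frac{ck^2}{J\Gamma^4}-2k.
$$

*Proof.* We may assume $k\ge CJ\Gamma^4$ and, by the direct sum used above, $n=k$. Divide $[0,1]$ into $4J$ equal intervals, and give each an affine local coordinate that ranges over $[-2,2]$. In each local coordinate, place $\lfloor k/(4J)\rfloor$ or $\lceil k/(4J)\rceil$ eigenvalues, $k$ in total, by the construction in Theorem 4.8 with

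$$
\eta=\gamma,\qquad\sigma=32J\gamma,\qquad\kappa=\lfloor k/(32J\Gamma)\rfloor.
$$

With Haar eigenvectors, this defines a random matrix in $\mathcal A(k,k,\gamma)$. The choice $r=\lfloor\kappa/64\rfloor$ satisfies (4.3). Let $T$ be the union of the $4J$ target sets, and define costly indices using this $T$.

The $j$th product or solve applies a rational function $g_j(A)$, with numerator and denominator of degree at most two. Formula (3.1) remains valid when $z$ in its $j$th row is replaced by $g_j(z)$. Thus every minor of $P$ is affine in each $g_j$. It follows that $u_S=\ln\|F\|-\ln|p|$, where $p$ is the product of the denominators, and $F$ and $p$ have degree at most $d=2M$.

The polynomial $p$ has at most $2J$ distinct zeros. The $4J$ disks given by $|z|<2$ in the local coordinates are disjoint, so at least $2J$ of them contain no zero. In each such disk, the proof of Proposition 4.6 applies with $d=2M\le10^{-6}/\sigma$. Indeed, $P$ is analytic there, Lemma 4.5 permits the denominator, and (4.4) is unaffected by the targets of other intervals.

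A program that ever succeeds therefore has at least $2JN_0$ costly indices. By Lemma 4.2, it succeeds with probability at most

$$
\exp\big(32J\kappa-JN_0L/2\big)\le\exp\Big(\frac k\Gamma-\frac{ck^2}{J\Gamma^4}\Big).
$$

A union bound over the $2^B$ programs completes the proof. ∎

### 4.4. Scope of the Assumptions

The hard matrices above have dense eigenvector blocks. Suppose, however, that an algorithm loads only independent Gaussian vectors and obtains information only through inner products. Its success probability then depends only on the spectrum. For such algorithms the lower bounds already hold on diagonal matrices.

The restriction to Krylov-type algorithms matters. We do not cover general preconditioners or nonlinear operations on the entries of stored vectors. Nor do we bound unrestricted bit complexity, for which the results [3, 14] on sparse linear systems show that large savings are possible. We count bits and vector operations, and a batch of vector operations may still be accelerated by fast matrix multiplication.

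## 5. Polynomial Filters

We turn to the upper bound. For $A\in\mathcal A(n,k,\gamma)$, put $\theta_i=\arccos\lambda_i$. The wanted angles lie in $[0,\pi/2]$ and are at least $\gamma$ apart. The others are at least $2\pi/3$.

**Lemma 5.1.** *Let $m\ge16$ be a power of two and $0<\tau<1/2$. There are polynomials $f_0,\dots,f_{m/2}$ of degree $O(m\ln(1/\tau))$, with $0\le f_w\le2$ on $[-1,1]$, such that for $\theta\in[0,\pi]$,*

$$
f_w(\cos\theta)\ge\tfrac12\ \text{ if }\ \Big|\theta-\frac{w\pi}m\Big|\le\frac\pi m,\qquad f_w(\cos\theta)\le2\tau\ \text{ if }\ \Big|\theta-\frac{w\pi}m\Big|\ge\frac{2\pi}m.
$$

*For any $x$, all the vectors $f_w(A)x$ can be formed with $O(m\ln(m/\tau))$ vector operations.*

*Proof.* Consider the even, periodic, piecewise linear function equal to $3/4$ for $|\theta|\le\pi/m$ and to $1/4$ for $2\pi/m\le|\theta|\le\pi$. By Jackson's theorem, an even trigonometric polynomial $\psi$ of degree $O(m)$ approximates it within $1/8$.

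Let $\phi(\theta)$ be the probability of a majority of heads in $O(\ln(1/\tau))$ tosses of a coin with bias $\psi(\theta)$. This is a trigonometric polynomial $\sum_ja_j\cos j\theta$ with values in $[0,1]$. By Hoeffding's inequality, it is at least $1-\tau$ on the first range and at most $\tau$ on the second. Define

$$
f_w(\cos\theta)=\phi\Big(\theta-\frac{w\pi}m\Big)+\phi\Big(\theta+\frac{w\pi}m\Big)=\sum_j2a_j\cos\frac{jw\pi}m\,\cos j\theta.
$$

The stated bounds follow. The vectors $\cos(j\arccos A)x$ come from the Chebyshev recurrence. After adding the terms whose indices agree modulo $2m$, a fast Fourier transform evaluates the sum for all $w$. ∎

## 6. Details of a Matching Algorithm

The algorithm locates the occupied slices of the spectrum, estimates the number of eigenvalues in each, and performs one small projection per slice. Let $0<\varepsilon\le1$, and let $m$ be a power of two with $16\le m\le2/\gamma$. For a sufficiently large constant $C$, set

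$$
r=\min\Big\{k,\Big\lfloor1+\frac{4\pi}{m\gamma}\Big\rfloor\Big\},\qquad s=\lceil C\ln(2n)\rceil,\qquad\omega=\frac{\varepsilon\gamma}{100},\qquad\tau=\Big(\frac{\varepsilon\gamma}n\Big)^C.
$$

**Algorithm 1: Spectrum slicing with one filter bank**

1. Draw Gaussian matrices $X_0\in\mathbb R^{n\times s}$ and $X\in\mathbb R^{n\times r}$. Form $f_w(A)X_0$ and $f_w(A)X$ for all $w$.
2. Bisect the range $\{0,\dots,m/2\}$ recursively. At a range $R$, read $\|\sum_{w\in R}f_w(A)X_0\|_F^2/s$ to within $1/100$, and discard $R$ if the reading is below $1/16$. Let $e_w$ be the reading at a surviving singleton $\{w\}$, and let $e_w=0$ for all other integers $w$.
3. For each surviving $w$, let $Z_w$ be the first $s_w=\min\{r,\lceil10(e_{w-1}+e_w+e_{w+1})\rceil\}$ columns of $f_w(A)X$. Read the Gram matrix of $[Z_w\ \ AZ_w]$ to entrywise accuracy $\tau$.
4. Accept a triple $(w,\mu,a)$, with $\mu\in[0,1]$ and $\|a\|\le200k^{3/2}$, if the resulting estimates of $\|Z_wa\|^2$ and $\|(A-\mu I)Z_wa\|^2$ are within $2\omega^2$ of $1$ and $0$, respectively.
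5. Group the accepted triples whose values of $\mu$ differ by less than $\gamma/2$. Output one vector $Z_wa$ from each group, in decreasing order of $\mu$.

Step 4 involves only the small Gram matrices, so it is scalar computation in the sense of Section 3.

**Theorem 6.1.** *For every $A\in\mathcal A(n,k,\gamma)$, Algorithm 1 returns $\varepsilon$-accurate vectors $y_1,\dots,y_k$ with probability at least $3/4$, within the bounds*

$$
D=\tilde O(m),\qquad M=\tilde O(mr),\qquad B=\tilde O(kr),\qquad W=\tilde O((m+k)r).
$$

*All bits come from inner products, and words of $O(\ln(n/(\gamma\varepsilon)))$ bits suffice for the coefficients and the vector operations.*

*Proof.* Let $K_w$ be the set of indices with $|\theta_i-w\pi/m|\le2\pi/m$, and let $K_w'$ be the subset with $|\theta_i-w\pi/m|\le\pi/m$. Only wanted indices occur in these sets, and every wanted index lies in some $K_w'$. Moreover,

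$$
|K_w|\le r,\qquad\sum_w|K_w|\le5k,\qquad K_w\subset K_{w-1}'\cup K_w'\cup K_{w+1}',
$$

where sets with subscripts outside $\{0,\dots,m/2\}$ are empty.

*Counting.* With probability at least $0.9$, we have $s/2\le\|q_i^TX_0\|^2\le2s$ for all $i$. Then every range containing a $w$ with $K_w'\ne\emptyset$ survives. Every range on which all $K_w$ are empty is discarded. So Step 2 visits $O(k\ln m)$ ranges. The readings satisfy $|K_w'|/10\le e_w\le9|K_w|$. Hence $|K_w|\le s_w\le r$ for surviving $w$, and $\sum_ws_w=O(k)$. Thus $\sum_ws_w^2=O(kr)$, and Lemma 5.1 gives the cost bounds. The algorithm can be stopped if it exceeds them.

*Existence of accepted triples.* A $j\times j$ Gaussian matrix has smallest singular value at most $t/\sqrt j$ with probability at most $t$ [8]. Apply this with $t=1/(100k)$ to the first $|K_w|$ columns of $Q_{K_w}^TX$, for each nonempty $K_w$. With probability at least $0.9$, all these matrices have inverses of norm at most $100k^{3/2}$, and also $\|X\|\le5n$. For each $i\in K_w'$ there is then a vector $a$ with

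$$
\|a\|\le200k^{3/2},\qquad Q_{K_w}^T(Z_wa-q_i)=0,\qquad\|Z_wa-q_i\|\le2000\,nk^{3/2}\tau.
$$

For large $C$, all estimates in Step 4 have error at most $\omega^2$, and $(w,\lambda_i,a)$ is accepted.

*Accuracy.* For any accepted triple, $y=Z_wa$ satisfies

$$
\big|\|y\|^2-1\big|\le3\omega^2,\qquad\|(A-\mu I)y\|\le\sqrt3\,\omega.
$$

So $\mu$ is within $2\omega$ of a wanted eigenvalue $\lambda_i$, and at least $\gamma/2$ from every other eigenvalue. The component of $y$ orthogonal to $q_i$ has norm at most $4\omega/\gamma$. Hence $y$ is $(\varepsilon/2)$-accurate, and Step 5 finds exactly $k$ groups.

*Rounding.* An error in the Chebyshev recurrence is multiplied, $j$ steps later, by a Chebyshev polynomial of the second kind in $A$, of norm at most $j+1$. The sums, the Fourier transform and the final combinations also amplify errors by at most a polynomial in $n/(\gamma\varepsilon)$. Words of the stated length therefore change each vector by at most $\tau$. The margins above absorb this change when $C$ is large. ∎

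Take $\varepsilon=k^{-1/2}$. The choice $m=16$ gives $M=\tilde O(k)$ and $B,W=\tilde O(k^2)$, which matches (4.11). The choice $m\approx1/\gamma$ gives $B=\tilde O(k)$ and $M,W=\tilde O(1/\gamma)$, so the threshold on $M$ in Theorem 4.8 is also nearly tight. The intermediate choices match (4.10). Together with Corollary 4.9, this shows that the optimal number of vector operations with words of logarithmic length is

$$
\tilde\Theta\big(\min\{k^2,\,1/\gamma\}\big).
$$

## 7. Concluding Remarks

We asked how much of the dense work of an eigensolver can be moved into matrix-vector products. For unpreconditioned Krylov-type algorithms on $\mathcal A(n,k,\gamma)$, the worst-case answer is a threshold. Below about $1/\gamma$ products, nearly the full cost of one RR projection must be paid. Above it, spectrum slicing gives a nearly optimal exchange between depth and dense work. In particular, a method that uses $\tilde O(k)$ products and inner products, as the exact Lanczos method does, needs $\tilde\Omega(k)$ bits per inner product when $1/\gamma$ is a sufficiently large power of $k$.

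The results are asymptotic, and we have not optimized the constants or the powers of $\Gamma$. Several questions remain open. One is the cost of computing eigenvalues alone, where the output is too short for our counting argument. Another is a sharp description for an individual spectrum with wide gaps, where the Density Assumption fails. A third is whether a comparable bound survives when cheap preconditioners are allowed.
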